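\documentclass[journal,9pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\mathbb{R}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{The resolution limit of switched polynomial system identification under bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constants, how much bounded adversarial noise can be tolerated when identifying a switched polynomial system. The system is static or has finite memory. Its $s\geq3$ subsystems are polynomials of fixed degree $k$ in a fixed number $d$ of bounded input variables, with parameter vectors at least $\Delta$ apart. The switching is hidden, and each subsystem is active with a probability between $1/(2s)$ and $2/s$ which may depend on these variables. We show that the critical noise amplitude is of order $\Delta s^{-k+1/(d+1)}$. Above this level, two arbitrarily distant systems can produce the same data in every experiment. Below it, with uniform random inputs and of order $s\log s$ samples, the error of the least sum-of-minimums estimator is at most a constant times the noise amplitude, with high probability. This holds for both the absolute and the quadratic loss.
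\end{abstract}

\section{Introduction}
When the switching signal of a switched system is not observed, each sample may have been produced by any of $s$ subsystems. The least sum-of-minimums (LSM) estimator fits $s$ models at once and charges each sample the smallest of its $s$ prediction errors. Bako \cite{Bako} bounded the parametric error of this estimator for the absolute loss and for regressors given by a known, possibly nonlinear, map. His bound applies when the estimate is \emph{comparable} to the true system, and he showed that this is so if the distance $\Delta$ between the subsystems is large relative to the noise. He proposed the quadratic loss and optimal experiment design as subjects for further work. This raises the question of how far the separation requirement can be weakened by a better analysis, a better estimator or a better experiment.

The related work that we know of leaves this question open. Conditions for uniqueness from noise-free data are given in \cite{Mu}, and a method for finding models consistent with a noise bound in \cite{Ozay}. The guarantees in \cite{Massucci,Metakalard} concern prediction error, and those in \cite{Wang} assume that the switching is observed. For mixtures of linear regressions with Gaussian regressors and Gaussian noise, the law of the data can be learned without any separation \cite{Cao}, but this does not locate the parameters. In the same model with balanced weights, Kwon and Caramanis \cite{Kwon} show that a well-initialized EM algorithm finds the parameters when $\Delta$ exceeds the noise level by a factor of order $s\log^2s$, and they ask for lower bounds. We study the worst-case counterpart of their question, in which, as in \cite{Bako}, the noise obeys no statistical model.

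The goal of this paper is to settle that question for subsystems which are polynomials of degree $k$ in $d$ input variables, under balanced switching that may depend on these variables. For fixed $d$ and $k$, the critical noise amplitude is of order
\begin{equation}\label{eq:chi}
\Delta s^{-\chi},\qquad \chi=k-\frac{1}{d+1}.
\end{equation}
For the lower bound we build a separated family of polynomials that hides one subsystem at every value of the input. As a result, no experiment and no estimator can guarantee any finite error above the level \eqref{eq:chi} (Theorem \ref{thm:lower}). For the upper bound we prove a deterministic error bound for the LSM estimator with any loss $|\cdot|^p$, $1\leq p<\infty$ (Theorem \ref{thm:det}). We then show that uniform random inputs satisfy its assumptions up to the level \eqref{eq:chi} (Theorem \ref{thm:upper}).

By comparison, the condition in \cite{Bako} certifies noise amplitudes of order at most $\Delta s^{-2k-2}$. For switched affine systems with $n$ parameters per subsystem, the required ratio of separation to noise thus drops from $s^4$ to $s^{1-1/n}$, and it cannot drop further.

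\paragraph{Outline}
Section \ref{sec:problem} describes the system and the estimator. Section \ref{sec:lower} contains the construction and the lower bound. Section \ref{sec:upper} proves the matching error bounds and compares them with those of \cite{Bako}. Section \ref{sec:conclusion} concludes.

\paragraph{Notation}
We write $\mathbb{S}=\{1,\ldots,s\}$ and $\mathbb{T}=\{1,\ldots,N\}$. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and the cardinality of a finite set is $|\cdot|$. A family of vectors is \emph{$\Delta$-separated} if its members are at mutual distances at least $\Delta$. A matrix is $\Delta$-separated if its columns are. The uniform probability measure on $Q=[-1,1]^d$ is $\mu$. The letters $c$ and $C$ denote positive constants which may change from line to line and depend only on $d$, $k$ and $p$.

\section{The identification problem}\label{sec:problem}
\subsection{Switched polynomial systems}
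The data $(x_t,y_t)_{t\in\mathbb{T}}$ obey
\begin{equation}\label{eq:sys}
y_t=x_t^\top a^\circ_{\sigma(t)}+v_t,\qquad x_t=\varphi(z_t).
\end{equation}
The number $s$ of subsystems, or modes, is known. The switching signal $\sigma:\mathbb{T}\to\mathbb{S}$, the noise $v=(v_t)$ and the parameter matrix $A^\circ=[a_1^\circ\ \cdots\ a_s^\circ]\in\Re^{n\times s}$ are unknown. We assume that $A^\circ$ is $\Delta$-separated for some $\Delta>0$, and we place no bound on its norm.

Except in Section \ref{subsec:det}, the vector $z_t$ lies in $Q$ and
\begin{equation}\label{eq:phi}
\varphi(z)=w(z)^{\otimes k},\qquad w(z)=\frac{(1,z)}{\sqrt{d+1}},
\end{equation}
with $d,k\geq1$. Here the symmetric tensors of order $k$ over $\Re^{d+1}$ are identified isometrically with $\Re^n$, where $n=\binom{d+k}{k}$. Thus $\|\varphi(z)\|\leq1$ on $Q$, and
$$f_a(z)=\varphi(z)^\top a$$
defines a linear bijection $a\mapsto f_a$ onto the polynomials of degree at most $k$. Any other basis of this space would change only the constants.

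\begin{definition}[Balanced switching]
The switching is \emph{balanced} if $\sigma(t)=\psi(z_t,\zeta_t)$, where $\psi$ is measurable, the $\zeta_t$ are unobserved i.i.d.\ variables independent of any randomness used by the experimenter, and
$$\frac1{2s}\leq\Pr\big(\psi(z,\zeta_t)=i\big)\leq\frac2s\qquad\forall z\in Q,\ i\in\mathbb{S}.$$
\end{definition}
Balanced switching rules out the trivial obstruction of a mode that is seldom active, or active on only a small part of $Q$.

\begin{definition}[Uniform excitation]
The excitation is \emph{uniform} if $z_t=[u_t^\top\ \cdots\ u_{t-n_b}^\top]^\top$, where $d=n_u(n_b+1)$ and the inputs $u_t$ are i.i.d.\ and uniform on $[-1,1]^{n_u}$.
\end{definition}
The case $n_b=0$ is a static system, and $n_b>0$ gives a switched Volterra system of finite memory.

\subsection{The estimator and its error}
Fix $1\leq p<\infty$. An LSM estimate is any minimizer $\hat A$ of
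\begin{equation}
\mathcal{J}_p(A)=\sum_{t\in\mathbb{T}}\ell_t(A)^p,\qquad \ell_t(A)=\min_{j\in\mathbb{S}}|y_t-x_t^\top a_j|.
\end{equation}
Minimizers exist because, for each of the finitely many assignments of samples to columns, the problem is one of best approximation from a linear subspace. The case $p=1$ is the estimator of \cite{Bako}. We measure the error by
$$\rho(A,A')=\min_\pi\max_{i\in\mathbb{S}}\|a_i-a'_{\pi(i)}\|,$$
where $\pi$ ranges over the permutations of $\mathbb{S}$. This function satisfies the triangle inequality.

\section{A limit on the tolerable noise}\label{sec:lower}
\subsection{Hiding a subsystem at every input}
We look for separated polynomials, all far from zero, such that at every point of $Q$ one of them nearly vanishes. We take them in the cone of powers of affine functions,
$$\mathcal{V}=\{\lambda e^{\otimes k}:\lambda\in\Re,\ e\in\Re^{d+1},\ \|e\|=1\}.$$
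For $d=1$, one should think of $q$ polynomials $\lambda_j(z-\alpha_j)^k$ with equally spaced roots $\alpha_j$. Amplitudes $\lambda_j$ of order $\sqrt q$ suffice to keep them separated, and at each point one of them is then of size $O(q^{1/2-k})$.

For $d>1$ we must cover $Q$ by thin slabs with little waste while spreading their normals evenly. We start from Dirichlet's pigeonhole argument, much as lattice points block the lines of sight in P\'olya's orchard problem \cite{Allen}. Short lattice vectors give slabs that are too wide, so we use their multiples to subdivide these slabs.

\begin{prop}\label{prop:screen}
For every integer $q\geq1$ there is a $1$-separated set $F\subset\mathcal{V}$ of at most $q$ vectors, each of norm at least $1$, such that
\begin{equation}\label{eq:screen}
\min_{a\in F}|f_a(z)|\leq Cq^{-\chi}\qquad\forall z\in Q.
\end{equation}
\end{prop}
\begin{proof}
Let $H$ be the largest integer with $(2H+1)^{d+1}\leq q$. If $H<2(d+1)$, then $q\leq C$ and a single unit vector of $\mathcal{V}$ suffices. Assume therefore that $H\geq2(d+1)$, and put
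$$h=(d+1)H^{-d-1},\qquad\Gamma=\{g\in\mathbb{Z}^{d+1}:0<\|g\|_\infty\leq H\}.$$
For $g\in\Gamma$, let $r(g)$ be the greatest common divisor of its entries, and define
$$b_g=\frac{g}{\|g\|}-r(g)\,h\,(1,0,\ldots,0),\qquad e_g=\frac{b_g}{\|b_g\|}.$$
Since $r(g)h\leq(d+1)/H\leq1/2$, we have
\begin{equation}\label{eq:close}
\|b_g\|\geq\frac12,\qquad\Big\|e_g-\frac g{\|g\|}\Big\|\leq\frac{2(d+1)}H.
\end{equation}

\emph{Covering.} Fix $z\in Q$ and let $\bar z=(1,z)$. The $(H+1)^{d+1}$ numbers $g^\top\bar z$ with $g\in\{0,\ldots,H\}^{d+1}$ lie in an interval of length $(d+1)H$. Two of them differ by at most $Hh$, so some $g\in\Gamma$ has $|g^\top\bar z|\leq Hh$. After dividing $g$ by $\pm r(g)$, we may assume that $r(g)=1$ and $0\leq g^\top\bar z\leq Hh$. Then
$$\alpha=\frac{g^\top\bar z}{h\|g\|}\in\Big[0,\frac H{\|g\|_\infty}\Big].$$
Let $j=\max(1,\lfloor\alpha\rfloor)$. We have $jg\in\Gamma$, $r(jg)=j$ and $|b_{jg}^\top\bar z|=|\alpha-j|h\leq h$. Hence
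\begin{equation}\label{eq:cover}
\min_{g\in\Gamma}|e_g^\top w(z)|\leq2h\qquad\forall z\in Q.
\end{equation}

\emph{Separation.} Call distinct $g,g'\in\Gamma$ neighbors if $\min_\pm\|e_g\pm e_{g'}\|<1/H$. By \eqref{eq:close}, a neighbor of $g$ is an integer point of norm at most $CH$ within distance $C$ of the line $\Re g$. So $g$ has at most $CH$ neighbors. Greedy coloring gives integers $\lambda_g\in[H,CH]$ which differ on neighbors. Set
$$a_g=\lambda_ge_g^{\otimes k},\qquad F=\{a_g:g\in\Gamma\}.$$
If $\lambda_g\neq\lambda_{g'}$, the norms of $a_g$ and $a_{g'}$ differ by at least $1$. If $\lambda_g=\lambda_{g'}$ and $g\neq g'$, then $g$ and $g'$ are not neighbors, and
$$\begin{aligned}
\|a_g-a_{g'}\|^2&=2\lambda_g^2\big(1-(e_g^\top e_{g'})^k\big)\geq2\lambda_g^2\big(1-|e_g^\top e_{g'}|\big)\\
&=\lambda_g^2\min_\pm\|e_g\pm e_{g'}\|^2\geq1.
\end{aligned}$$
Finally, $f_{a_g}(z)=\lambda_g(e_g^\top w(z))^k$. By \eqref{eq:cover}, the left side of \eqref{eq:screen} is at most $CH(2h)^k\leq CH^{-(d+1)\chi}\leq Cq^{-\chi}$.
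\end{proof}

\subsection{A lower bound for all experiments and estimators}
By an \emph{experiment} we mean any rule, possibly randomized, which chooses each $z_t\in Q$ from the past inputs and outputs.

\begin{thm}\label{thm:lower}
Let $s\geq3$ and $\Delta,M>0$. There are two systems of the form \eqref{eq:sys}--\eqref{eq:phi} with the following properties:
\begin{itemize}
\item Their parameter matrices $A^{(1)}$ and $A^{(2)}$ are $\Delta$-separated, and $\rho(A^{(1)},A^{(2)})>2M$.
\item Both have balanced switching and a noise, depending on $(z_t,\zeta_t)$, such that $|v_t|\leq C\Delta s^{-\chi}$ for all $t$.
\item For every experiment and every $N$, their data have the same law.
\end{itemize}
Consequently, for every experiment and every estimator, the error exceeds $M$ with probability at least $1/2$ for one of the two systems.
\end{thm}
\begin{proof}
Let $F$ be the set of Proposition \ref{prop:screen} for $q=\lfloor(s-1)/2\rfloor$, multiplied by $\Delta$. Choose $b_1,b_2\in\Re^n$ so that the two sets $b_l+(F\cup\{0\})$ are more than $2M+\Delta$ apart. Let $a_1,\ldots,a_{s-1}$ list the points of $b_1+F$ and $b_2+F$, completed if necessary by points at distance more than $2M+\Delta$ from each other and from both sets. Put
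$$A^{(l)}=[a_1\ \cdots\ a_{s-1}\ b_l],\qquad l=1,2.$$
Both matrices are $\Delta$-separated. The set $b_1+(F\cup\{0\})$ contains $|F|+1$ columns of $A^{(1)}$, but only $|F|$ columns of $A^{(2)}$ lie within $2M$ of it. Hence $\rho(A^{(1)},A^{(2)})>2M$.

Let $j_l(z)$ be the smallest index that minimizes $|f_{a_j}(z)-f_{b_l}(z)|$ over $a_j\in b_l+F$. By \eqref{eq:screen}, this minimum is at most $C\Delta s^{-\chi}$. Take $\zeta_t$ uniform on $\{1,\ldots,s+1\}$, and set
$$j_t=\begin{cases}\zeta_t&\text{if }\zeta_t\leq s-1,\\ j_1(z_t)&\text{if }\zeta_t=s,\\ j_2(z_t)&\text{if }\zeta_t=s+1,\end{cases}\qquad y_t=f_{a_{j_t}}(z_t).$$
Each system $l\in\{1,2\}$ generates this output as follows. If $\zeta_t=s-1+l$, it has $\sigma(t)=s$ and $v_t=y_t-f_{b_l}(z_t)$. Otherwise it has $\sigma(t)=j_t$ and $v_t=0$. The noise obeys the stated bound. For every $z$, each mode has probability $1/(s+1)$ or $2/(s+1)$, so the switching is balanced.

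The output is the same function of $(z_t,\zeta_t)$ in both systems. By induction on $t$, the data have the same law in every experiment. The last claim follows because no estimate is within $M$ of both matrices.
\end{proof}

The theorem uses a switching law that depends on $z_t$, as the framework of \cite{Bako} allows. For the LSM estimator the obstruction is present under every switching signal.

\begin{cor}\label{cor:lsm}
Let $s\geq3$ and $A^\circ=A^{(1)}$. For all $z_1,\ldots,z_N\in Q$ and every $\sigma$, there is a noise with $\|v\|_\infty\leq C\Delta s^{-\chi}$ for which the set of minimizers of $\mathcal{J}_p$ is unbounded.
\end{cor}
\begin{proof}
When $\sigma(t)=s$, choose $v_t$ so that $y_t=f_{a_{j_1(z_t)}}(z_t)$. Otherwise take $v_t=0$. Then $\mathcal{J}_p([a_1\ \cdots\ a_{s-1}\ b])=0$ for all $b\in\Re^n$.
\end{proof}

\section{Error bounds below the limit}\label{sec:upper}
\subsection{An informativity measure and a deterministic bound}\label{subsec:det}
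In this subsection the switching is arbitrary and the regressors are any vectors with $\|x_t\|\leq1$. Write $T_i=\{t\in\mathbb{T}:\sigma(t)=i\}$. The construction above suggests counting the samples that a wrong model can explain.

\begin{definition}[Overlap index]
For $\tau>0$, the \emph{overlap index} $\omega(\tau)$ is the largest cardinality of any of the sets
\begin{align}
&\{t\in T_i:|x_t^\top(a_i^\circ-a_j^\circ)|\leq\tau\text{ for some }j\neq i\},\label{eq:O1}\\
&\{t\in\mathbb{T}:\|a^\circ_{\sigma(t)}-b\|\geq\Delta/2,\ |x_t^\top(a^\circ_{\sigma(t)}-b)|\leq\tau\},\label{eq:O2}
\end{align}
where $i\in\mathbb{S}$ and $b\in\Re^n$.
\end{definition}

The index is nondecreasing in $\tau$. For an integer $1\leq m\leq N$, we measure the noise by its $m$ largest entries:
$$\varepsilon_m(v)=\max_{\mathcal{T}\subset\mathbb{T},\,|\mathcal{T}|=m}\Big(\frac1m\sum_{t\in\mathcal{T}}|v_t|^p\Big)^{1/p}\leq\|v\|_\infty.$$
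Every $\mathcal{T}\subset\mathbb{T}$ then satisfies
\begin{equation}\label{eq:noise}
\sum_{t\in\mathcal{T}}|v_t|^p\leq\max(m,|\mathcal{T}|)\,\varepsilon_m(v)^p.
\end{equation}

\begin{thm}\label{thm:det}
Let $A^\circ$ be $\Delta$-separated and $\|x_t\|\leq1$ for all $t$. Assume that, for an integer $m\geq1$ and numbers $\kappa\geq1$, $\theta\in(0,1]$ and $R$:
\begin{itemize}
\item $m\leq|T_i|\leq\kappa m$ for all $i$;
\item $|\{t\in T_i:|x_t^\top\eta|\leq\theta\}|\leq m/8$ for all $i$ and all unit vectors $\eta$;
\item $32\kappa\,\varepsilon_m(v)/\theta<R<\Delta/2$ and $\omega(3R)\leq\frac m4(\theta/4)^p$.
\end{itemize}
Then every minimizer $\hat A$ of $\mathcal{J}_p$ satisfies
\begin{equation}
\rho(\hat A,A^\circ)\leq\frac{32\kappa}\theta\,\varepsilon_m(v).
\end{equation}
\end{thm}

Comparing $\hat A$ with $A^\circ$, as in \cite{Bako}, brings in the noise of all $N$ samples. We replace only the misplaced columns of $\hat A$, in the spirit of the swap arguments used for median clustering \cite{Arya}.

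\begin{proof}
Write $\varepsilon=\varepsilon_m(v)$ and $\omega=\omega(3R)$, and note that $\omega\leq m/16$. The assumptions persist as $R$ decreases towards $32\kappa\varepsilon/\theta$. It therefore suffices to derive a contradiction from $\rho(\hat A,A^\circ)>R$.

Say that column $j$ is \emph{attached} to mode $i$ if $\|\hat a_j-a_i^\circ\|<\Delta/2$. A column is attached to at most one mode. Let $G$ be the set of modes which have exactly one attached column, that column being within distance $R$. Renumber the columns so that $\hat a_i$ is attached to $i$ for each $i\in G$. Let $K=\mathbb{S}\setminus G$ and $r=|K|$. Our supposition gives $r\geq1$. Call the $r$ columns indexed by $K$ \emph{free}. No free column is attached to a mode of $G$.

Let $K'\subset K$ consist of the modes with no column within distance $R$. Each mode of $K\setminus K'$ has at least two attached columns, all of them free. Hence $|K'|\geq r/2$.

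Define $B$ by $b_i=\hat a_i$ for $i\in G$ and $b_i=a_i^\circ$ for $i\in K$. We show that $\mathcal{J}_p(B)<\mathcal{J}_p(\hat A)$.

\emph{Samples with $\sigma(t)\in G$.} Here $\ell_t(B)\leq|v_t|+R$. If $\ell_t(\hat A)<\ell_t(B)$, then $\ell_t(\hat A)$ is attained at a free column $j$, and
$$|x_t^\top(a^\circ_{\sigma(t)}-\hat a_j)|\leq2|v_t|+R.$$
By \eqref{eq:O2}, at most $r\omega$ such samples have $|v_t|\leq R$, and for these $\ell_t(B)\leq2R$. Since $R>\varepsilon$, fewer than $m$ samples have $|v_t|>R$, and for these $\ell_t(B)\leq2|v_t|$. By \eqref{eq:noise},
\begin{equation}\label{eq:loss}
\begin{aligned}
\sum_{\sigma(t)\in G}\big(\ell_t(B)^p-\ell_t(\hat A)^p\big)&\leq r\omega(2R)^p+2^pm\varepsilon^p\\
&\leq rm\Big[\frac14\Big(\frac{\theta R}2\Big)^p+2^p\varepsilon^p\Big].
\end{aligned}
\end{equation}

\emph{Samples with $\sigma(t)\in K$.} Here $\ell_t(B)\leq|v_t|$, and the sum of $|v_t|^p$ over these samples is at most $r\kappa m\varepsilon^p$. Let $E$ be the set of $t$ such that $\sigma(t)\in K'$ and
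$$|x_t^\top(a^\circ_{\sigma(t)}-\hat a_j)|>\theta R\qquad\forall j\in\mathbb{S}.$$
At least $rm/2$ samples have $\sigma(t)\in K'$. A column $j$ can exclude one of them from $E$ in three ways.
\begin{itemize}
\item If $j\in G$, then $|x_t^\top(a^\circ_{\sigma(t)}-a_j^\circ)|\leq2R$. By \eqref{eq:O1}, these columns together exclude at most $\omega$ samples per mode of $K'$.
\item If $j$ is free and not attached to $\sigma(t)$, then \eqref{eq:O2} allows at most $\omega$ such samples per free column.
\item If $j$ is free and attached to $\sigma(t)$, then $\|a^\circ_{\sigma(t)}-\hat a_j\|>R$. The second assumption allows at most $m/8$ such samples per free column.
\end{itemize}
Hence $|E|\geq rm/2-2r\omega-rm/8\geq rm/4$. On $E$ we have $\ell_t(\hat A)+|v_t|\geq\theta R$, so convexity gives $\ell_t(\hat A)^p+|v_t|^p\geq2(\theta R/2)^p$. It follows that
\begin{equation}\label{eq:gain}
\sum_{\sigma(t)\in K}\big(\ell_t(\hat A)^p-\ell_t(B)^p\big)\geq rm\Big[\frac12\Big(\frac{\theta R}2\Big)^p-2\kappa\varepsilon^p\Big].
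\end{equation}

Subtracting \eqref{eq:loss} from \eqref{eq:gain} yields
$$\mathcal{J}_p(\hat A)-\mathcal{J}_p(B)\geq rm\Big[\frac14\Big(\frac{\theta R}2\Big)^p-(2\kappa+2^p)\varepsilon^p\Big].$$
The right side is positive because $\theta R/2>16\kappa\varepsilon$ and $\frac14(16\kappa)^p\geq(4\kappa)^p\geq2\kappa+2^p$. This contradicts the optimality of $\hat A$.
\end{proof}

\subsection{The overlap of separated polynomials}
We now show that no separated family does substantially better than the one in Proposition \ref{prop:screen}. The first inequality below is a classical sublevel set estimate; see Carbery and Wright \cite{CW}. The second says that its exponent improves away from the cone $\mathcal{V}$.

\begin{lem}\label{lem:sublevel}
For all $\tau>0$ and $a\neq0$,
\begin{equation}\label{eq:sub1}
\mu\{|f_a|\leq\tau\}\leq C(\tau/\|a\|)^{1/k}.
\end{equation}
If $k\geq2$ and $a\notin\mathcal{V}$, then also
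\begin{equation}\label{eq:sub2}
\mu\{|f_a|\leq\tau\}\leq C\big(\tau/\dist(a,\mathcal{V})\big)^{2/(2k-1)}.
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app:sublevel}.
\end{proof}

The cone $\mathcal{V}$ has dimension $d+1$. This is why $d+1$, and not $n$, appears in the exponent $\chi$.

\begin{prop}\label{prop:overlap}
Let $F\subset\Re^n$ be a $\Delta$-separated set of at most $s$ vectors, each of norm at least $\Delta/2$. If $0<\tau\leq\Delta s^{-\chi}$, then
\begin{equation}\label{eq:overlap}
\sum_{a\in F}\mu\{|f_a|\leq\tau\}\leq C(\tau s^\chi/\Delta)^{1/k}.
\end{equation}
\end{prop}
\begin{proof}
Rescale so that $\Delta=1$, and let $F_0=\{a\in F:\dist(a,\mathcal{V})\leq1\}$. For $H\geq1/2$, the points $\lambda e^{\otimes k}$ of $\mathcal{V}$ with $|\lambda|\leq H+1$ can be covered by $CH^{d+1}$ unit balls. Indeed, $e\mapsto e^{\otimes k}$ is $k$-Lipschitz on the unit sphere, so we may take $\lambda$ in a grid of step $1/2$ and $e$ in a net of mesh $1/(2k(H+1))$.

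By separation, $F_0$ therefore has at most $CH^{d+1}$ elements of norm at most $H$. Its $j$-th shortest element has norm at least $cj^{1/(d+1)}$, and \eqref{eq:sub1} gives
$$\sum_{a\in F_0}\mu\{|f_a|\leq\tau\}\leq C\tau^{1/k}\sum_{j=1}^sj^{-\frac1{k(d+1)}}\leq C(\tau s^\chi)^{1/k}.$$
If $k=1$, then $\mathcal{V}=\Re^n$ and $F_0=F$. If $k\geq2$, then by \eqref{eq:sub2} the remaining elements contribute at most
$$Cs\tau^{2/(2k-1)}=C(\tau s^{k-1/2})^{2/(2k-1)}\leq C(\tau s^\chi)^{1/k},$$
where we used $k-1/2\leq\chi$ and $\tau s^\chi\leq1$.
\end{proof}

\subsection{Error bound under uniform excitation}
\begin{thm}\label{thm:upper}
Consider the system \eqref{eq:sys}--\eqref{eq:phi} with $s\geq2$, a fixed $\Delta$-separated matrix $A^\circ$, balanced switching and uniform excitation. Let $\delta\in(0,1/2)$, $N\geq Cs\log(s/\delta)$ and $m=\lceil N/(4s)\rceil$. With probability at least $1-\delta$, the following holds simultaneously for all $v\in\Re^N$. If
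$$\varepsilon_m(v)\leq c\Delta s^{-\chi},$$
and in particular if $\|v\|_\infty\leq c\Delta s^{-\chi}$, then every minimizer $\hat A$ of $\mathcal{J}_p$ satisfies
$$\rho(\hat A,A^\circ)\leq C\varepsilon_m(v)\leq C\|v\|_\infty.$$
\end{thm}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} concern the same class of systems. Together they show that, for this class and up to a constant factor, uniform excitation followed by the LSM estimator tolerates as much noise as any adaptive experiment followed by any estimator. The LSM estimator does not need to know $\Delta$ or the noise level.

The other two orders in Theorem \ref{thm:upper} cannot be improved either. A constant noise $v_t=\varepsilon>0$ has the same effect as adding $\varepsilon$ to every polynomial. This moves the mean of the columns of $A^\circ$ by at least $\varepsilon$, so no estimator can guarantee an error below $\varepsilon/2$. As for the sample size, suppose that the modes are i.i.d.\ and equiprobable and that $N\leq\frac12s\log s$. By the coupon collector theorem, some mode is then never active, with probability tending to one as $s\to\infty$.

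\subsection{Comparison with the earlier separation condition}
Let $p=1$. Lemma 7 of \cite{Bako} requires $A^\circ$ to assign at least $sl$ samples to each mode, for a suitable integer $l$, and requires
\begin{equation}\label{eq:bako}
\Delta>\frac{2\delta_r(A^\circ)}{\gamma_l(1-2\xi_r)},\qquad\gamma_l=\min_{\|\eta\|=1,\,|I|\geq l}\ \sum_{t\in I}|x_t^\top\eta|.
\end{equation}
Here $\delta_r(A^\circ)$ is the sum of the $N-r$ smallest values of $\ell_t(A^\circ)$. The concentration ratio $\xi_r$, assumed less than $1/2$, is the supremum of the share of the $\ell_1$ norm that $r$ entries can carry in a difference of two residual vectors. In particular $\xi_r\geq r/N$.

The bound $\|v\|_\infty\leq\varepsilon$ gives $\delta_r(A^\circ)\leq(N-r)\varepsilon$. Since $(N-r)/(1-2\xi_r)\geq N$, this certifies \eqref{eq:bako} only if $\varepsilon<\gamma_l\Delta/(2N)$.

Whatever the inputs, some $l$ of the points $z_t$ have their first coordinate $z_t^{(1)}$ within $4l/N$ of a common value $\alpha\in[-1,1]$. The polynomial $(z^{(1)}-\alpha)^k$ has a parameter vector of norm at least $1$, so $\gamma_l\leq l(4l/N)^k$. Because $l\leq N/s^2$, the certified amplitude is at most $C\Delta s^{-2k-2}$ for every experiment. Theorem \ref{thm:upper} gains a factor of order $s^{k+2+1/(d+1)}$ over this, and Corollary \ref{cor:lsm} shows that no further power of $s$ can be gained.

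\section{Conclusion}\label{sec:conclusion}
For switched polynomial systems of fixed degree and input dimension under balanced switching, the resolution limit is of order $\Delta s^{-k+1/(d+1)}$. At this noise level the best worst-case error passes from a constant multiple of the noise amplitude to infinity. Uniform random inputs and the LSM estimator, with the absolute or the quadratic loss, reach the limit up to a constant factor.

Two questions remain. Theorem \ref{thm:det} applies to bounded autoregressive regressors, but we have verified its assumptions only when $z_t$ consists of inputs. Also, if the switching is known to be independent of the input, Corollary \ref{cor:lsm} still limits the LSM estimator but Theorem \ref{thm:lower} does not apply. An estimator that uses the frequencies of the modes might then tolerate more noise.

\appendix
\subsection{Proof of Lemma \ref{lem:sublevel}}\label{app:sublevel}
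Fix a finite set $U$ of unit vectors of $\Re^d$ on which no nonzero homogeneous polynomial of degree at most $k$ vanishes identically. For a polynomial $g$ and $1\leq l\leq k$, let
$$M_l(g,z)=\max\{|\partial_u^jg(z)|:u\in U,\ 0\leq j\leq l\}.$$
If $\deg g\leq l$ and $M_l(g,z)=0$, then $g=0$ by Taylor's formula. Write such a $g$ as $g(z)=\langle b,w(z)^{\otimes l}\rangle$ with $b$ a symmetric tensor. Compactness and homogeneity give
\begin{equation}\label{eq:jet}
M_l(g,z)\geq c\|b\|\qquad\forall z\in Q.
\end{equation}

We next prove an estimate of van der Corput type: for all $\lambda>0$ and $1\leq l\leq k$,
\begin{equation}\label{eq:vdc}
\mu\{z:|f_a(z)|\leq\tau,\ M_l(f_a,z)\geq\lambda\}\leq C(\tau/\lambda)^{1/l}.
\end{equation}
We may assume that $\tau<\lambda$. Each point of the set then satisfies $|\partial_u^jf_a|\geq\lambda$ for some $u\in U$ and $1\leq j\leq l$. Fix $u$ and $j$, and let $g$ be the restriction of $f_a$ to a line of direction $u$ through such a point. This is a nonconstant polynomial of one variable, with complex roots $\alpha_i$. Away from these roots, the product rule gives
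$$|g^{(j)}(x)|\leq\frac{k^j|g(x)|}{\min_i|x-\alpha_i|^j}.$$
Thus any $x$ with $|g(x)|\leq\tau$ and $|g^{(j)}(x)|\geq\lambda$ lies within $k(\tau/\lambda)^{1/j}\leq k(\tau/\lambda)^{1/l}$ of one of at most $k$ roots. Fubini's theorem and a sum over $(u,j)$ prove \eqref{eq:vdc}.

Taking $l=k$ and $\lambda=c\|a\|$ in \eqref{eq:jet} and \eqref{eq:vdc} proves \eqref{eq:sub1}.

Now let $k\geq2$ and $a\notin\mathcal{V}$. View $a$ as a symmetric multilinear form, and let $L$ be the linear map $e\mapsto a(e,\cdot,\ldots,\cdot)$ on $\Re^{d+1}$. Denote its singular values by $\varsigma_1\geq\cdots\geq\varsigma_{d+1}$ and its first two right singular vectors by $e_1,e_2$.

We use the truncation bound for the multilinear singular value decomposition \cite{HOSVD}, whose proof is short. Let $\Pi_j$ be the orthogonal projection onto $e_1$ in the $j$-th tensor factor. Then $\Pi_1\cdots\Pi_ka\in\mathcal{V}$, and by symmetry $\|a-\Pi_ja\|^2=\sum_{i\geq2}\varsigma_i^2$ for each $j$. Telescoping gives
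\begin{equation}\label{eq:svd}
0<\dist(a,\mathcal{V})\leq\sum_{j=1}^k\|a-\Pi_ja\|\leq k\sqrt d\,\varsigma_2.
\end{equation}

For fixed $z\in Q$, the polynomial $g(z')=\langle Lw(z),w(z')^{\otimes(k-1)}\rangle$ satisfies $\partial_u^jg(z)=(1-j/k)\,\partial_u^jf_a(z)$ for $0\leq j\leq k-1$. Applying \eqref{eq:jet} to $g$ gives
\begin{equation}\label{eq:jet2}
M_{k-1}(f_a,z)\geq c\|Lw(z)\|.
\end{equation}

Let $Z=\{z\in Q:\|Lw(z)\|<\lambda\}$. The cone $\{\alpha w(z):0\leq\alpha\leq1,\ z\in Z\}$ has $(d+1)$-dimensional volume $c\mu(Z)$. It lies in the unit ball, and its coordinates along $e_1$ and $e_2$ are at most $\lambda/\varsigma_2$ in absolute value. Hence $\mu(Z)\leq C(\lambda/\varsigma_2)^2$. Outside $Z$ we use \eqref{eq:jet2} and \eqref{eq:vdc} with $l=k-1$. Altogether,
$$\mu\{|f_a|\leq\tau\}\leq C(\lambda/\varsigma_2)^2+C(\tau/\lambda)^{1/(k-1)}.$$
For $\lambda=\varsigma_2(\tau/\varsigma_2)^{1/(2k-1)}$, both terms equal $C(\tau/\varsigma_2)^{2/(2k-1)}$. Together with \eqref{eq:svd}, this proves \eqref{eq:sub2}. \qed

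\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} in the following form. Let $\mathcal{E}$ be a class of sets with growth function $S$, and let $P_{N'}$ be the empirical measure of $N'$ i.i.d.\ samples from $P$. With probability at least $1-\delta'$, all $E\in\mathcal{E}$ satisfy
\begin{equation}\label{eq:vc}
P_{N'}(E)\leq2P(E)+\frac4{N'}\log\frac{4S(2N')}{\delta'}.
\end{equation}

\emph{Choice of constants.} By \eqref{eq:sub1}, there is $\theta\in(0,1]$, depending only on $d$ and $k$, such that $\mu\{|f_\eta|\leq\theta\}\leq1/256$ for all unit vectors $\eta$. Put $\beta=\frac1{32}(\theta/4)^p\leq1/128$. Let $R=c_0\Delta s^{-\chi}$, where the constant $c_0\leq1/3$ is small enough that the right side of \eqref{eq:overlap} is at most $\beta/4$ for $\tau=3R$.

\emph{The class of sets.} Let $P$ be the law of $(z_t,\sigma(t))$ on $Q\times\mathbb{S}$. Let $\mathcal{E}$ consist of the following sets, for $i\in\mathbb{S}$, $\|\eta\|=1$ and $b\in\Re^n$:
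$$\begin{aligned}
E^1_i&=Q\times\{i\},\\
E^2_{i,\eta}&=\{z:|f_\eta(z)|\leq\theta\}\times\{i\},\\
E^3_i&=\{z:|f_{a_i^\circ-a_j^\circ}(z)|\leq3R\text{ for some }j\neq i\}\times\{i\},\\
E^4_b&=\{(z,j):\|a_j^\circ-b\|\geq\Delta/2,\ |f_{a_j^\circ-b}(z)|\leq3R\}.
\end{aligned}$$
Balanced switching gives $P(E^1_i)\leq2/s$ and $P(E^2_{i,\eta})\leq1/(128s)$. Together with Proposition \ref{prop:overlap}, it also gives $P(E^3_i)\leq\beta/(2s)$ and $P(E^4_b)\leq\beta/(2s)$.

The condition $\|a_j^\circ-b\|\geq\Delta/2$ excludes at most one mode. Hence every set of $\mathcal{E}$ is the intersection of two sets of the following kinds. The first is one of $3s+1$ fixed sets: the $E_i^1$, their complements, the $E_i^3$ and the whole space. The second is the preimage of an intersection of two half-spaces of $\Re^{n+1}$ under the map $(z,j)\mapsto(\varphi(z),f_{a_j^\circ}(z))$. Sauer's lemma yields
$$S(2N')\leq(3s+1)(2N'+1)^{2(n+2)}.$$

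\emph{Sampling.} Split $\mathbb{T}$ into its $n_b+1\leq d$ residue classes modulo $n_b+1$. Each class has $N'\geq N/(2d)$ elements, and along it the pairs $(z_t,\sigma(t))$ are i.i.d.\ with law $P$. Apply \eqref{eq:vc} to each class with $\delta'=\delta/(2d)$. If $N\geq Cs\log(s/\delta)$ with $C$ large enough, the last term of \eqref{eq:vc} is at most $\beta/s$. So, with probability at least $1-\delta/2$, each $E\in\mathcal{E}$ contains at most $N(2P(E)+\beta/s)$ samples.

By Chernoff's bound, every mode occurs at least $N'/(4s)$ times in every class, except with probability at most $ds\,e^{-N/(32ds)}\leq\delta/2$.

Neither event involves $v$. On their intersection we have, for all $i$ and all unit vectors $\eta$,
$$\begin{gathered}
m\leq|T_i|\leq5N/s\leq20m,\\
|\{t\in T_i:|x_t^\top\eta|\leq\theta\}|\leq N/(32s)\leq m/8,\\
\omega(3R)\leq2\beta N/s\leq8\beta m=\tfrac m4(\theta/4)^p.
\end{gathered}$$
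Also $R<\Delta/2$. Theorem \ref{thm:det} therefore applies with $\kappa=20$ whenever $\varepsilon_m(v)<\theta R/640$, and it gives $\rho(\hat A,A^\circ)\leq640\,\varepsilon_m(v)/\theta$. \qed

\end{document}
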